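\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{procedure}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Vh}{\widehat{\mathbb{V}}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\one}{\mathbf{1}}

\title{Nonnegative Variance Function Metamodeling without Added Bias:\\ A Single-Pass Lower Bound and a Two-Stage Multilevel Procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
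Multilevel Monte Carlo (MLMC) metamodeling estimates a variance function with the same bias as standard Monte Carlo (SMC) metamodeling and at a much lower cost, but its estimates can be negative. We study the price of removing this defect without adding bias. The simulator is a black box on $[0,1]^d$ with Lipschitz sample paths, and its output and Lipschitz constant have bounded fourth moments. Cost is the number of runs needed for mean integrated squared error $\epsilon^2$. Adding no bias means that, whatever the size of these moments, the expectation of the estimator is a fixed linear smoother of the variance function or obeys the usual pointwise bias bound. If the design points of each replication are fixed before any of its outputs is seen, the optimal cost has order $\epsilon^{-d-2}$. The whole multilevel gain is then lost, even for sequential designs. With bounded $q$th moments, $4\le q\le\infty$, the order is $\epsilon^{-d-q/(q-2)}$. In contrast, a second stage that reruns selected replications restores the MLMC costs $\epsilon^{-2}$, $\epsilon^{-2}\log^2\epsilon^{-1}$, and $\epsilon^{-d}$ for $d=1$, $d=2$, and $d\ge3$. For $d\ne2$ these orders are optimal among all procedures. With logarithmically many stages, the same costs yield positive semidefinite estimates of covariance matrix functions of fixed size, again without added bias.
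\end{abstract}

\section{Introduction}

The variance of a simulation output, viewed as a function of the input, is needed in robust optimization, in heteroscedastic regression, and in global sensitivity analysis. Two properties of an estimator matter in these uses. It should be nonnegative, since it is placed under a square root or on the diagonal of a covariance matrix. Its expectation should also be under control, since estimates are averaged over batches and integrated over inputs, and averaging does not remove bias. Standard Monte Carlo (SMC) metamodeling, which smooths sample variances with nonnegative weights, has both properties. This work asks whether a cheaper method can have both.

Multilevel Monte Carlo (MLMC) was developed for parametric integration by Heinrich and Sindambiwe (1999) \cite{HS} and for path simulation by Giles (2008) \cite{Giles}. It was applied to variances by Bierig and Chernov (2015) \cite{BC} and Mycek and De Lozzo (2019) \cite{MD}, and to mean function metamodeling by Rosenbaum and Staum (2017) \cite{RS}. Our starting point is the MLMC metamodel for variance functions of Zhang and Chen (2025) \cite{ZC}. For Lipschitz outputs with finite fourth moments and uniform grids in $[0,1]^d$, their analysis gives mean integrated squared error (MISE) $\epsilon^2$ at a cost of order
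\begin{equation}\label{eq:Lambda}
\Lambda(\epsilon):=\begin{cases}\epsilon^{-2},&d=1,\\ \epsilon^{-2}\log^2\epsilon^{-1},&d=2,\\ \epsilon^{-d},&d\ge3,\end{cases}
\end{equation}
against $\epsilon^{-d-2}$ for SMC. Their estimator adds a mean-zero control variate to an SMC estimator. It therefore keeps the expectation of the SMC estimator, but it can be negative.

Loss of positivity is a known difficulty in multilevel covariance estimation. Hoel et al.\ (2016) remove negative eigenvalues \cite{HLT}, and Maurais et al.\ (2023) apply the control variate to matrix logarithms \cite{MAPM}. Both remedies change the expectation. The tension between unbiasedness and nonnegativity was studied for variance components by LaMotte (1973) \cite{LaMotte}. Jacob and Thiery (2015) proved that no general algorithm turns signed unbiased estimators into nonnegative ones \cite{JT}. Their theorem does not determine a cost in our setting, where SMC already supplies a nonnegative estimator. On the constructive side, Del Moral et al.\ (2017) analyzed a nonnegative unbiased multilevel estimator of normalizing constants \cite{DJLZ}. It resamples at every level. Its analysis assumes densities bounded above and away from zero, and its cost bound has an extra logarithm.

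We obtain three results.

First, we find the optimal cost of nonnegative estimation without added bias for \emph{single-pass} procedures, which fix the design points of each replication before seeing any of its outputs. The sampling schemes of \cite{ZC}, including the sequential ones, are of this kind. Under fourth moment bounds the optimal order is $\epsilon^{-d-2}$, so no allocation rule or postprocessing improves on the order of SMC. We also find the exact order under every higher moment bound.

Second, we show that one return to earlier replications removes the obstruction. A two-stage procedure is nonnegative, has exactly the expectation of an SMC estimator, and costs $O(\Lambda(\epsilon))$. It needs only fourth moments and no positive lower bound on the variance. For $d\ge3$, the second stage saves a factor of exact order $\epsilon^{-2}$.

Third, for vector outputs of fixed dimension, we give a positive semidefinite estimator with the same expectation property and cost that uses $O(\log\epsilon^{-1})$ stages.

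Several tools are borrowed. The lower bound couples two inputs that an algorithm rarely distinguishes, as in \cite{JT}. The procedures use nested control variates \cite{PWG}, sample splitting \cite{AW}, sampling proportional to size \cite{HH}, and, for matrices, the cube method of survey sampling \cite{DT,CT}. To our knowledge, the stopped control variate of Lemma \ref{lem:stop} and the decomposition of Lemma \ref{lem:layers} are new.

Section \ref{sec:setup} formulates the problem. Section \ref{sec:complexity} states the complexity results and establishes the lower bounds. Section \ref{sec:procedures} constructs the procedures, and Section \ref{sec:conclusion} concludes. The remaining proofs are in the appendices.

\section{Nonnegative Metamodeling for Variance Function Estimation}\label{sec:setup}

Subsection \ref{sub:basic} describes the models and procedures, Subsection \ref{sub:bias} states the requirements on sign and bias, and Subsection \ref{sub:levels} introduces the design levels.

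\subsection{Basic Setup}\label{sub:basic}

Let $\Theta=[0,1]^d$. A model is a measurable output $\cY(\theta,\omega)$, with variance function $\V(\theta)=\Var\cY(\theta,\cdot)$. We call a model \emph{regular} if it satisfies the following assumption, which is the one used in \cite{ZC}.

\begin{assumption}\label{asm}
The output has a finite fourth moment at some input, and there is a random variable $\kappa$ with $\E\kappa^4<\infty$ such that $|\cY(\theta,\omega)-\cY(\theta',\omega)|\le\kappa(\omega)\|\theta-\theta'\|$ for all $\theta,\theta'\in\Theta$.
\end{assumption}

For $4\le q\le\infty$, let $\cM_q$ be the class of regular models with
\[
\|\kappa\|_{L^q}\le1,\qquad \sup_\theta\|\cY(\theta)-\E\cY(\theta)\|_{L^q}\le1 .
\]
Put $\lambda_q=q/(q-2)$, with $\lambda_\infty=1$.

A \emph{replication} is one of the independent draws $\omega_1,\omega_2,\dots$, and a \emph{run} returns $\cY(\theta,\omega_i)$ for a chosen $\theta$ and $i$. The simulator is a black box, so the $\omega_i$ themselves are not observed. A \emph{procedure} selects its runs, its stopping time, and its estimate $\Vh$ measurably from earlier outputs and its own random numbers. It must stop almost surely on every regular model. Its \emph{cost} on $\cM_q$ is the supremum over $\cM_q$ of the expected number of runs. It is \emph{$\epsilon$-accurate} on $\cM_q$ if $\E\int_\Theta(\Vh-\V)^2\le\epsilon^2$ for every model in $\cM_q$.

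When a procedure opens a new replication, it specifies a finite set of design points for it. These are \emph{first-pass runs}. Any later run of the same replication is a \emph{rerun}. A \emph{single-pass} procedure makes no reruns, although it may adapt freely to all earlier replications. A procedure has $k$ \emph{stages} if its runs form $k$ batches, each chosen before any output of that batch is seen. A one-stage procedure is single-pass.

We write $\|f\|_\Lip$ for the sum of the supremum norm and the Lipschitz constant of $f$, and $\|f\|_2$ for its norm in $L^2(\Theta)$. Constants implicit in $\lesssim$, $\gtrsim$, and $\asymp$ depend only on $d$ unless stated otherwise.

\subsection{Requirements on Sign and Bias}\label{sub:bias}

A procedure is \emph{nonnegative} if it always returns $\Vh\ge0$. The estimator of \cite{ZC} is not. For example, take $d=1$ and $\cY(\theta)=\zeta(\theta-1/4)_+$ with $\zeta$ standard normal, and use nearest-neighbor smoothing on the midpoints of dyadic intervals. For every $\theta<1/4$, the telescoping sum reduces to the difference of two independent sample variances at the point $1/2$. It is negative with probability tending to $1/2$ as the two sample sizes grow.

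Replacing $\Vh$ by $\max\{\Vh,0\}$ does not increase the MISE, so nonnegativity alone is free. This replacement changes the expectation, however. Fix a constant $b\ge1$. We call a procedure with target accuracy $\epsilon$ \emph{bias-preserving} if it satisfies at least one of the following conditions.

\begin{description}
\item[Condition 1.] There is a linear map $\cS$ from Lipschitz functions to $L^2(\Theta)$ such that $\E\Vh=\cS\V$ for every regular model.
\item[Condition 2.] For every regular model, $\sup_\theta|\E\Vh(\theta)-\V(\theta)|\le b\epsilon\|\V\|_\Lip$.
\end{description}

SMC and MLMC metamodeling with fixed weights and sample sizes satisfy Condition 1. Condition 2 is the form of the pointwise bias bound (3.2) of \cite{ZC}, and it requires no exact identity. As in \cite{ZC}, both conditions concern all regular models, whatever the size of their moments. The lower bound uses this. Our procedures satisfy both conditions.

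\subsection{Design Levels}\label{sub:levels}

Fix $L\ge1$, and put $h_\ell=2^{-\ell}$ and $h=h_L$. Level $\ell$ partitions $\Theta$ into dyadic cubes of side $h_\ell$, with boundaries assigned so that the partitions are nested. Let $c_\ell(\theta)$ be the center of the cube containing $\theta$. A \emph{pair} consists of two replications $\omega,\omega'$. Running a pair \emph{to level $\ell$} means running both replications at all centers of levels $0,\dots,\ell$, which takes at most $4\cdot2^{d\ell}$ runs.

For a prediction point $\theta$, which we suppress in the notation, define
\[
R_\ell=\frac{|\cY(c_\ell,\omega)-\cY(c_\ell,\omega')|}{\sqrt2},\qquad X_\ell=R_\ell^2,\qquad \mu=\E X_L=\V(c_L).
\]
With $K=\sqrt d\,(\kappa(\omega)+\kappa(\omega'))$, we have
\begin{equation}\label{eq:path}
|R_j-R_\ell|\le h_\ell K\qquad(j\ge\ell).
\end{equation}
On $\cM_q$,
\begin{equation}\label{eq:moments}
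\mu\le1,\qquad \|X_\ell\|_{L^{q/2}}\le2,\qquad \E K^4\lesssim1,\qquad \E(X_j-X_\ell)^2\lesssim h_\ell^2\quad(j\ge\ell).
\end{equation}
The last bound follows from $|X_j-X_\ell|\le h_\ell K(R_j+R_\ell)$ and the Cauchy--Schwarz inequality. The same calculation at two arbitrary inputs shows that $\V$ is Lipschitz for every regular model, and that $\|\V\|_\Lip\lesssim1$ on $\cM_4$.

We use the nonincreasing sample sizes
\[
M_\ell=\lceil h_\ell^{3/2}h^{-2}\rceil\quad(d=1),\qquad M_\ell=\lceil Lh_\ell^2h^{-2}\rceil\quad(d=2),\qquad M_\ell=\lceil(h_\ell/h)^{5/2}\rceil\quad(d\ge3).
\]
Direct summation gives
\begin{equation}\label{eq:alloc}
\sum_{\ell=0}^L\frac{h_\ell^2}{M_\ell}\lesssim h^2,\qquad \sum_{\ell=0}^L2^{d\ell}M_\ell\lesssim\Lambda(h).
\end{equation}

Each scalar procedure below is constant on the finest cubes and satisfies
\begin{equation}\label{eq:goal}
\begin{gathered}
\Vh(\theta)\ge0\quad\text{and}\quad\E\Vh(\theta)=\V(c_L(\theta))\quad\text{for every regular model},\\
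\sup_\theta\Var\Vh(\theta)\lesssim h^2\quad\text{on }\cM_q .
\end{gathered}
\end{equation}
The bias is then at most $\sqrt d\,h\|\V\|_\Lip$. Taking $h\asymp\epsilon$ with a small enough constant makes the procedure $\epsilon$-accurate on $\cM_q$ and ensures Conditions 1 and 2.

\section{Computational Complexity}\label{sec:complexity}

\subsection{Main Results}

\begin{theorem}\label{thm:single}
Let $4\le q\le\infty$. For all sufficiently small $\epsilon$, the least cost of a nonnegative, bias-preserving, single-pass procedure that is $\epsilon$-accurate on $\cM_q$ is
\[
\asymp\epsilon^{-d-\lambda_q},
\]
with constants depending only on $d$ and $b$. A one-stage procedure attains this order. For $q=4$, the order is $\epsilon^{-d-2}$, which is that of SMC metamodeling.
\end{theorem}

\begin{theorem}\label{thm:two}
For all sufficiently small $\epsilon$, there is a nonnegative two-stage procedure that satisfies Conditions 1 and 2, is $\epsilon$-accurate on $\cM_4$, and always uses $O(\Lambda(\epsilon))$ runs. If $d\ne2$, this order is optimal on each $\cM_q$ among all $\epsilon$-accurate procedures, with no restriction on sign, bias, or number of stages.
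\end{theorem}

The lower bounds follow from Propositions \ref{prop:lower} and \ref{prop:free}. The upper bounds follow from Propositions \ref{prop:one} and \ref{prop:two}.

\subsection{Lower Bounds}

We prove a trade-off between the two kinds of runs. Setting $n_{\rm r}=0$ gives the lower bound in Theorem \ref{thm:single}.

\begin{proposition}\label{prop:lower}
There are $c,\epsilon_0>0$, depending only on $d$ and $b$, with the following property. For $4\le q\le\infty$ and $\epsilon\le\epsilon_0$, there is a model in $\cM_q$ on which every nonnegative, bias-preserving procedure that is $\epsilon$-accurate on $\cM_q$ satisfies
\[
\epsilon^{\lambda_q}n_{\rm f}+n_{\rm r}\ge c\,\epsilon^{-d}.
\]
Here $n_{\rm f}$ and $n_{\rm r}$ are the expected numbers of first-pass runs and reruns.
\end{proposition}

The hard model does not depend on $\theta$, and all of its variance comes from a rare event. The proof shows that the procedure must observe this event separately in many small cubes.

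\begin{proof}
Put $v=2^{d+2}\epsilon\le1$, $p=v^{\lambda_q}$, and $a=\sqrt{v/p}$. Let $\zeta$ equal $1$ and $-1$ with probability $p/2$ each, and $0$ otherwise. The model $\cY(\theta)=a\zeta$ has variance $v$. It belongs to $\cM_q$ because $ap^{1/q}=1$.

Partition $\Theta$ into cubes $Q$ of side $r$, where $1/r=\lfloor(2^{d+7}b\epsilon)^{-1}\rfloor$. Let $Q'$ be the concentric cube of side $r/2$, and set
\[
\phi_Q(\theta)=\min\{1,\,4\operatorname{dist}(\theta,\mathbb R^d\setminus Q)/r\},\qquad \psi_Q=1-(1-\phi_Q)^2 .
\]
Both functions equal $1$ on $Q'$ and vanish outside the interior of $Q$. The function $1-\psi_Q$ and every sum $\sum_Q\xi_Q\psi_Q$ with signs $\xi_Q$ have $\|\cdot\|_\Lip\le9/r$.

The model $\cY_Q=a\zeta(1-\phi_Q)$ is regular, and its variance function $v(1-\psi_Q)$ vanishes on $Q'$. Let $\Vh$ and $\Vh_Q$ be the estimates under $\cY$ and $\cY_Q$. We first show that
\begin{equation}\label{eq:J}
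J:=\sum_Q\int_{Q'}\E\Vh_Q\le2^{-d}v/4 .
\end{equation}
Under Condition 2, $J\le2^{-d}\cdot9b\epsilon v/r$, which gives \eqref{eq:J}.

Suppose instead that Condition 1 holds. If $\|f\|_\Lip\le1$, a fair random sign times $\sqrt{(2\pm f)/3}$ is a model in $\cM_\infty$ with variance function $(2\pm f)/3$. Accuracy and Jensen's inequality give $\|(\cS-I)(2\pm f)/3\|_2\le\epsilon$. Subtracting and rescaling, we obtain $\|(\cS-I)f\|_2\le3\epsilon\|f\|_\Lip$ for every Lipschitz $f$. With independent fair signs $\xi_Q$,
\begin{align*}
J/v&=\sum_Q\langle(\cS-I)(1-\psi_Q),\one_{Q'}\rangle\\
&=\Big\langle(\cS-I)1,\sum_Q\one_{Q'}\Big\rangle-\E\Big\langle(\cS-I)\sum_Q\xi_Q\psi_Q,\sum_Q\xi_Q\one_{Q'}\Big\rangle
\le3\epsilon+\frac{27\epsilon}{r}\le\frac{30}{2^{d+7}} .
\end{align*}
This proves \eqref{eq:J} in both cases.

Now couple all the experiments by using the same $\zeta_1,\zeta_2,\dots$ and the same internal random numbers. Let $A_Q$ be the event that the experiment on $\cY$ makes a run in the interior of $Q$ on a replication with $\zeta_i\ne0$. Outside $A_Q$, the experiments on $\cY$ and $\cY_Q$ see identical outputs, so $\Vh_Q=\Vh$. On $A_Q$, we still have $\Vh_Q\ge0$. Hence
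\begin{equation}\label{eq:pointwise}
v\le\Vh_Q(\theta)+|\Vh(\theta)-v|+v\one_{A_Q}.
\end{equation}
The first pass of a replication is chosen independently of its value $\zeta_i$. The expected number of runs on replications with $\zeta_i\ne0$ is therefore at most $pn_{\rm f}+n_{\rm r}$. Each run lies in the interior of at most one cube, so $\sum_Q\Prob(A_Q)\le pn_{\rm f}+n_{\rm r}$.

Integrate \eqref{eq:pointwise} over $Q'$, sum over $Q$, and take expectations. Since $\E\int|\Vh-v|\le\epsilon$,
\[
2^{-d}v\le J+\epsilon+2^{-d}vr^d(pn_{\rm f}+n_{\rm r}).
\]
By \eqref{eq:J} and $\epsilon=2^{-d}v/4$, we get $pn_{\rm f}+n_{\rm r}\ge r^{-d}/2$. Finally, $p\le2^{2d+4}\epsilon^{\lambda_q}$, and $1/r\ge(2^{d+8}b\epsilon)^{-1}$ for small $\epsilon$.
\end{proof}

For $d\ge3$, it follows that a nonnegative bias-preserving procedure of optimal order must spend a fixed fraction of its budget on reruns.

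The unrestricted lower bound is of a standard type; compare \cite{HS}. Appendix \ref{app:free} gives a proof in our setting.

\begin{proposition}\label{prop:free}
For sufficiently small $\epsilon$, every procedure that is $\epsilon$-accurate on $\cM_\infty$ has cost $\gtrsim\epsilon^{-\max\{2,d\}}$ on that class.
\end{proposition}

\section{Procedures for Nonnegative MLMC Metamodeling}\label{sec:procedures}

Subsection \ref{sub:stop} modifies the multilevel control variate. Subsections \ref{sub:one} and \ref{sub:two} use it to build the one-stage and two-stage procedures. Subsection \ref{sub:cov} treats covariance matrices.

\subsection{A Stopped Control Variate}\label{sub:stop}

With nested samples, the multilevel control variate is the final value of a martingale. It can be stopped before it becomes too negative, and its mean remains zero.

Let $(x_0,\dots,x_L)$ be a random vector in $[0,B]^{L+1}$, and let $\nu=\E x_L$. Fix integers $n_0\ge\dots\ge n_L\ge1$, and take $n_0$ independent copies of the vector. Write $\bar x_\ell(n)$ for the average of $x_\ell$ over the first $n$ copies. Starting from $S_{n_0}=0$, define
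\[
S_n=S_{n+1}+\bar x_\ell(n+1)-\bar x_\ell(n)\qquad(n_{\ell+1}\le n<n_\ell).
\]
For $\beta\ge0$, let $\tau$ be the largest $n\in\{n_L,\dots,n_0\}$ with $S_n<B/n_L-\beta$, and let $\tau=n_L$ if there is none. Set
\[
T(\beta)=\bar x_L(n_L)+S_\tau,\qquad \sigma^2=\frac{\E x_L^2}{n_0}+\sum_{\ell<L}\frac{\E(x_L-x_\ell)^2}{n_{\ell+1}} .
\]
Computing $T(\beta)$ requires $x_\ell$ only for the first $n_\ell$ copies. If $\ell<L$ and $n_\ell=n_{\ell+1}$, it does not require $x_\ell$ at all.

\begin{lemma}\label{lem:stop}
The following statements hold.
\begin{enumerate}
\item[(a)] For every $\beta\ge0$, $\E T(\beta)=\nu$ and $T(\beta)\ge\bar x_L(n_L)-\beta$.
\item[(b)] $\Var T(3B)\le36\sigma^2$.
\item[(c)] Let primes refer to a second, independent sample. Then
\[
\widehat\nu=\tfrac12\big[T(\bar x_L'(n_L))+T'(\bar x_L(n_L))\big]
\]
is nonnegative, has mean $\nu$, and satisfies $\Var\widehat\nu\lesssim\sigma^2+B^2/n_L^2$.
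\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:stop}.

\subsection{The One-Stage Procedure}\label{sub:one}

\begin{proposition}\label{prop:one}
For each $4\le q\le\infty$, there is a one-stage procedure that satisfies \eqref{eq:goal} and uses $O(h^{-d-\lambda_q})$ runs.
\end{proposition}

\begin{proof}
Put $m=\lceil h^{-\lambda_q}\rceil$, $B=2hm$, and $n_\ell=M_\ell+m$. Take two independent samples of $n_0$ pairs. In each sample, run pair $i$ to the highest level $\ell$ with $i\le n_\ell$. By \eqref{eq:alloc}, the number of runs is $\lesssim\Lambda(h)+h^{-d}m\lesssim h^{-d-\lambda_q}$.

At each $\theta$, apply Lemma \ref{lem:stop}(c) to $x_\ell=\min\{X_\ell,B\}$. Add the average of $(X_L-B)_+$ over the first $m$ pairs of the first sample. The sum is nonnegative and has mean $\mu$ for every regular model.

On $\cM_q$, the first summand has variance $\lesssim h^2+B^2/m^2\lesssim h^2$, by \eqref{eq:moments} and \eqref{eq:alloc}. If $q=\infty$, the second summand is zero because $X_L\le2\le B$. If $q<\infty$, then
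\[
\E(X_L-B)_+^2\le B^2\,\E(X_L/B)^{q/2}\le B^2(hm)^{-q/2}\le B^2/m .
\]
The second summand thus has variance at most $B^2/m^2=4h^2$.
\end{proof}

\subsection{The Two-Stage Procedure}\label{sub:two}

For $d\ge3$, the budget allows only a bounded number of runs per finest cube. The first stage must therefore use mostly coarse outputs to find pairs that carry the variance at $c_L(\theta)$. To this end, we split $X_L$ into nonnegative layers. Layer $j$ has an upper bound $g_j$ that is known at level $j$, and the sum of these bounds is close to $X_L$.

Fix $s\in(0,1]$ and $\delta\in(0,1/4]$. Put $\rho_j=\delta h_j^{1/5}$. Put $t_j=h_j^3/(\delta^5s)$ for $j<L$, and $t_L=0$. Starting from $H_{-1}=0$, define
\[
H_j=\max\big\{H_{j-1},\ (1+\rho_j)^2X_j\one\{X_j>t_j\}\big\},\qquad 0\le j\le L .
\]
Call $j$ a \emph{record} if $H_j>H_{j-1}$, and set
\[
g_j=H_j\one\{j\text{ is a record}\},\qquad F_j(x)=\min\{x,H_j\}-\min\{x,H_{j-1}\}.
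\]
Both $g_j$ and the function $F_j$ are determined by $X_0,\dots,X_j$. Since $H_L\ge X_L$,
\begin{equation}\label{eq:split}
0\le F_j\le g_j,\qquad \sum_{j=0}^LF_j(X_L)=X_L .
\end{equation}

\begin{lemma}\label{lem:layers}
There is a constant $C_1\ge1$, depending only on $d$, such that on $\cM_4$, for $0\le j,\ell\le L$,
\begin{enumerate}
\item[(a)] $\E\sum_jg_j-\mu\le C_1\delta(\mu+s)$;
\item[(b)] $\E g_j^2\le C_1\delta^{-5}h_j^3(1+\mu/s)$;
\item[(c)] $\E\sum_{j:\,g_j>0}(F_j(X_L)-F_j(X_\ell))^2/g_j\le C_1h_\ell^2$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:layers}. Put $\delta_0=1/(48C_1)$. Choose $(\delta,m)=(\delta_0,4L)$ if $d\le2$, and $(\delta,m)=(\delta_0h^{1/10},40)$ if $d\ge3$. In both cases,
\begin{equation}\label{eq:param}
\delta^{-5}\sum_{j=0}^L\frac{h_j^3}{M_j}\lesssim h^2,\qquad \Big(\frac{\delta}{2\delta_0}\Big)^{m/2}\le h^2,\qquad 4\le m\lesssim M_L .
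\end{equation}

\begin{procedure}[Two-stage nonnegative MLMC metamodeling]\label{alg}
The runs in Steps 1 and 2 form the first stage and serve all prediction points. The runs in Steps 3 and 4 form the second stage. The computations are made for each finest cube.
\begin{enumerate}
\item For each $\ell$, run $M_\ell$ new pairs to level $\ell$ and average $X_\ell-X_{\ell-1}$ over them, with $X_{-1}=0$. Let $\widetilde\mu$ be the sum of these averages. Let $s$ be the smallest element of $\{h_0,\dots,h_L\}$ that is at least $\min\{\widetilde\mu,1\}$.

\item For each $j$, run $M_j$ further new pairs to level $j$. Denote the quantities $X_\ell,g_j,F_j$ of the $i$th such pair by $X_{\ell,ji},g_{ji},F_{ji}$. Place intervals of lengths $g_{ji}/M_j$ end to end from $0$, in lexicographic order of $(j,i)$, and let $Z$ be their total length. Define
\[
u_\ell(z)=F_{ji}(X_{\ell,ji})/g_{ji}\in[0,1]
\]
for $z$ in interval $(j,i)$, and $u_\ell(z)=0$ for $z\ge Z$. Evaluating $u_\ell(z)$ requires a rerun of pair $(j,i)$ at $c_\ell(\theta)$ if $j<\ell$, and no run otherwise.

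\item For $k=1,\dots,97$, let $U_k$ be $Z$ times the average of $u_L$ at $m$ new independent uniform points of $[0,Z)$, with $U_k=0$ if $Z=0$. Unless $s/4\le Z\le4s$, return $\Vh(\theta)=U_1$.

\item Otherwise put $B=4s$ and $n_\ell=\lceil sM_\ell\rceil$. For $k=1,\dots,97$, compute $T_k=T(3B)$ from the vectors $\big(Bu_\ell(B\xi_{ki})\big)_{\ell=0}^L$, $i=1,\dots,n_0$. The $\xi_{ki}$ are new independent uniform variables on $[0,1)$, and \emph{the same $\xi_{ki}$ are used for all cubes}.

\item Call $k$ \emph{good} if $T_k\ge0$ and $U_k\ge Z/2$. Let $\chi_k=1$ if all indices other than $k$ are good, and $\chi_k=0$ otherwise. Return
\[
\Vh(\theta)=\frac1{97}\sum_{k=1}^{97}\big[\chi_kT_k+(1-\chi_k)U_k\big].
\]
\end{enumerate}
\end{procedure}

\begin{proposition}\label{prop:two}
Algorithm \ref{alg} has two stages, always uses $O(\Lambda(h))$ runs, and satisfies \eqref{eq:goal} with $q=4$.
\end{proposition}

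\begin{proof}
\emph{Cost.} The runs in Steps 1 and 2 are fixed in advance, and there are $O(\Lambda(h))$ of them. The remaining runs are determined by the first-stage outputs and the uniform variables, so they form one batch. Each finest cube needs at most $97(m+M_L)\lesssim M_L$ values of $u_L$.

Consider a level $\ell<L$. It is used only if $n_\ell>n_{\ell+1}$, in which case $sM_\ell>1$ and $n_\ell\le2sM_\ell$. The intervals with $j<\ell$ come first, and their endpoints depend on $\theta$ only through $s$ and $c_\ell(\theta)$. The list of reruns requested at level $\ell$ therefore depends only on $s$ and $c_\ell(\theta)$, and identical requests are executed once. The possible values of $s$ sum to at most $2$. Hence each center of level $\ell$ receives $O(M_\ell)$ reruns, and \eqref{eq:alloc} gives the cost bound.

\emph{Sign.} All $U_k$ are nonnegative. In Step 5, Lemma \ref{lem:stop}(a) gives $T_k\ge-12s\ge-48Z$. If all indices are good, the sum is $\sum_kT_k\ge0$. If at least two are not good, it is $\sum_kU_k\ge0$. If exactly one index $k$ is not good, it is
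\[
T_k+\sum_{k'\ne k}U_{k'}\ge-48Z+96\cdot Z/2=0 .
\]

\emph{Expectation.} Let $\E_*$ and $\Prob_*$ denote conditioning on all replications, and put
\[
\nu=\int_0^Zu_L(z)\,dz=\sum_{j,i}\frac{F_{ji}(X_{L,ji})}{M_j}.
\]
Then $\E_*U_k=\nu$. In Step 4 we have $Z\le B$, so $\E_*T_k=\nu$ by Lemma \ref{lem:stop}(a). Under $\Prob_*$, the variable $\chi_k$ is independent of $(T_k,U_k)$. Thus $\E_*\Vh(\theta)=\nu$ in either branch. The pairs of Step 2 are independent of $s$, so \eqref{eq:split} gives $\E[\nu\mid s]=\mu$. This holds for every regular model.

\emph{First-stage error.} From now on the model is in $\cM_4$. Put
\[
e=|\widetilde\mu-\mu|,\qquad D=Z-\nu\ge0,\qquad \Delta=h+e+|\nu-\mu|+\big|D-\E[D\mid s]\big| .
\]
By \eqref{eq:moments} and \eqref{eq:alloc}, $\E e^2\lesssim h^2$. The choice of $s$ and the bound $\mu\le1$ give
\begin{equation}\label{eq:s}
\mu\le s+e,\qquad h\le s\le2\mu+2e+h .
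\end{equation}
In particular, $\E(\mu/s)\le1+\E e/h\lesssim1$. Given $s$, each of $\nu$ and $D$ is a sum of independent terms, and term $(j,i)$ lies in $[0,g_{ji}/M_j]$. By Lemma \ref{lem:layers}(b) and \eqref{eq:param}, their conditional variances are $\lesssim h^2(1+\mu/s)$. Therefore
\begin{equation}\label{eq:Delta}
\E\Delta^2\lesssim h^2 .
\end{equation}
Let $\eta=3C_1\delta=\delta/(16\delta_0)\le1/16$. We have $\mu\le Z+\Delta$, so \eqref{eq:s} and Lemma \ref{lem:layers}(a) yield
\begin{equation}\label{eq:rel}
\nu\le s+\Delta,\qquad s\le2Z+2\Delta,\qquad D\le C_1\delta(\mu+s)+\Delta\le\eta Z+2\Delta .
\end{equation}

\emph{Second-stage error.} Put
\[
W_\ell=\int_0^Z(u_L-u_\ell)^2\,dz,\qquad \bar\sigma^2=\frac{4\nu}{M_0}+\sum_{\ell<L}\frac{4W_\ell}{M_{\ell+1}} .
\]
Lemma \ref{lem:layers}(c) gives $\E W_\ell\le C_1h_\ell^2$, so $\E\bar\sigma^2\lesssim h^2$. The vectors of Step 4 satisfy $\E_*x_L^2\le B\nu$ and $\E_*(x_L-x_\ell)^2=BW_\ell$. Since $n_\ell\ge BM_\ell/4$, Lemma \ref{lem:stop}(b) gives $\E_*(T_k-\nu)^2\le36\bar\sigma^2$. Also $|U_k-\nu|\le Z$. By convexity, the output of Step 5 satisfies
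\begin{equation}\label{eq:cond}
\E_*(\Vh(\theta)-\nu)^2\le36\bar\sigma^2+Z^2\,\Prob_*(\chi_1=0).
\end{equation}
If $Z\le8\Delta$, the conditional mean squared error is thus at most $36\bar\sigma^2+64\Delta^2$ in either branch.

Suppose that $Z>8\Delta$. Then \eqref{eq:rel} gives $\nu\ge Z/2$ and $3Z/8\le s\le9Z/4$. The algorithm therefore reaches Step 5, and $Z\le4$. By Chebyshev's inequality,
\[
Z^2\,\Prob_*(T_k<0)\le144\bar\sigma^2 .
\]
The variable $1-U_k/Z$ is an average of $m$ conditionally independent variables $y\in[0,1]$ with mean $\alpha=D/Z$. If $\alpha>0$, convexity gives $\E_*\alpha^{-y}\le\E_*(1+y/\alpha)=2$. Markov's inequality then gives $\Prob_*(U_k<Z/2)\le(4\alpha)^{m/2}$, which also holds if $\alpha=0$. By \eqref{eq:rel}, $4\alpha\le\max\{8\eta,16\Delta/Z\}$. A probability is at most $1$ and $m\ge4$, so \eqref{eq:param} yields
\[
\Prob_*(U_k<Z/2)\le(8\eta)^{m/2}+(16\Delta/Z)^2\le h^2+256\Delta^2/Z^2 .
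\]
A union bound in \eqref{eq:cond} now shows that $\E_*(\Vh(\theta)-\nu)^2\lesssim\bar\sigma^2+\Delta^2$ in this case too. Taking expectations and using \eqref{eq:Delta},
\[
\Var\Vh(\theta)=\E(\Vh(\theta)-\nu)^2+\E(\nu-\mu)^2\lesssim h^2 .\qedhere
\]
\end{proof}

\subsection{A Procedure for Covariance Matrix Functions}\label{sub:cov}

If one stage per level is allowed, a simpler construction applies, and it extends to matrices. Let $\cY$ take values in $\mathbb R^{d'}$, with covariance matrix $\Sigma(\theta)$. Define regular models and $\cM_4$ using the Euclidean norm, and measure errors in the Frobenius norm $\|\cdot\|_F$.

The following lemma describes the flight phase of the cube method \cite{DT} in the form given in \cite{CT}. Appendix \ref{app:thin} gives a proof, including the variance bound that we need.

\begin{lemma}\label{lem:thin}
Let $M$ be a positive integer, let finitely many weights $a_i\in[0,1/M]$ sum to $1$, and let $x_i\in\mathbb R^k$. From these data one can draw weights $a_i'\in[0,1/M]$, at most $M+k+1$ of them nonzero, such that
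\[
\E a_i'=a_i,\qquad \sum_ia_i'=1,\qquad \sum_ia_i'x_i=\sum_ia_ix_i .
\]
Moreover, for any fixed vectors $f_i$ in a Euclidean space,
\[
\E\Big\|\sum_i(a_i'-a_i)f_i\Big\|^2\le\frac{k+2}{M}\sum_ia_i\|f_i\|^2 .
\]
\end{lemma}

\begin{theorem}\label{thm:cov}
There is a procedure with $L+1$ stages and $O(\Lambda(h))$ runs whose estimate $\widehat\Sigma(\theta)$ is always positive semidefinite. It satisfies $\E\widehat\Sigma(\theta)=\Sigma(c_L(\theta))$ for every regular model, and $\sup_\theta\E\|\widehat\Sigma(\theta)-\Sigma(\theta)\|_F^2\lesssim h^2$ on $\cM_4$. The constants depend only on $d$ and $d'$.
\end{theorem}

\begin{proof}
For a pair, let $G_\ell=\cY(c_\ell,\omega)-\cY(c_\ell,\omega')$ and $X_\ell=G_\ell G_\ell^\top/2$. As in \eqref{eq:moments}, on $\cM_4$ we have $\E\|X_L\|_F^2\lesssim1$ and $\E\|X_L-X_\ell\|_F^2\lesssim h_\ell^2$, and $\Sigma$ has Lipschitz constant $\lesssim1$.

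Run $M_0$ pairs at the center of $\Theta$, and give them weights $a_{0,i}=1/M_0$. In each cube of level $\ell<L$, apply Lemma \ref{lem:thin} with $x_i=X_{\ell,i}$, $k=d'(d'+1)/2$, and $M=M_{\ell+1}$. Pass the new weights $a_{\ell+1,i}$ to the $2^d$ children of the cube, and rerun the pairs of nonzero weight at their centers. Return $\widehat\Sigma(\theta)=\sum_ia_{L,i}X_{L,i}$. This matrix is positive semidefinite, and the cost bound follows from \eqref{eq:alloc}.

Given all replications, the weights along the cubes containing $\theta$ form a martingale, with conditional means $1/M_0$. Each step preserves $\sum_ia_{\ell,i}X_{\ell,i}$, so
\[
\widehat\Sigma(\theta)=\frac1{M_0}\sum_iX_{L,i}+\sum_{\ell<L}\sum_i(a_{\ell+1,i}-a_{\ell,i})(X_{L,i}-X_{\ell,i}).
\]
The terms indexed by $\ell$ are martingale differences, which gives the stated expectation. By their orthogonality and Lemma \ref{lem:thin},
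\[
\E\|\widehat\Sigma(\theta)-\Sigma(c_L)\|_F^2\le\frac{\E\|X_L\|_F^2}{M_0}+(k+2)\sum_{\ell<L}\frac{\E\|X_L-X_\ell\|_F^2}{M_{\ell+1}}\lesssim h^2 .
\]
The squared bias is also $O(h^2)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under Lipschitz and fourth moment bounds, a variance function metamodel can improve on the order of SMC only by giving up nonnegativity, bias preservation, or single-pass sampling. Giving up any one of them suffices to reach the cost $\Lambda(\epsilon)$. The estimator of \cite{ZC} gives up the first, its positive part gives up the second, and Algorithm \ref{alg} gives up the third with the smallest possible number of stages.

Our bounds count simulation runs only. We have not optimized the constants in Algorithm \ref{alg} or tested it numerically. For $d=2$, the two-stage upper bound exceeds our unrestricted lower bound by $\log^2\epsilon^{-1}$, whereas Theorem \ref{thm:single} is sharp in every dimension. We also leave open whether a bounded number of stages suffices for covariance matrices.

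\appendix

\section{Proof of Proposition \ref{prop:free}}\label{app:free}

\begin{proof}
Let $n$ be the cost. Take cubes of side $r$ and the functions $\psi_Q$ from the proof of Proposition \ref{prop:lower}. Draw independent fair signs $\xi_Q$ once, and put $f=(r/9)\sum_Q\xi_Q\psi_Q$. A fair random sign times $\sqrt{(2+f)/3}$ is a model in $\cM_\infty$, and its variance equals $2/3+r\xi_Q/27$ on $Q'$.

Given everything the procedure has seen, the sign of a cube whose interior was never visited is still fair. The MISE, averaged over the signs, is therefore at least $2^{-d}(r/27)^2(1-nr^d)$. Choose $r\asymp\epsilon$, with $1/r$ an integer, such that $2^{-d}(r/27)^2\ge2\epsilon^2$. Then $n\ge r^{-d}/2\gtrsim\epsilon^{-d}$.

Next take $\cY(\theta)=\zeta$, with $\zeta$ symmetric on $\{-1,0,1\}$. Let $P_0$ and $P_1$ be the laws under which $\zeta\ne0$ has probability $1/2$ and $1/2+8\epsilon$. Their Kullback--Leibler divergence is $O(\epsilon^2)$. Select the model whose variance function is closer to $\Vh$ in $L^2(\Theta)$. By Markov's inequality, both error probabilities are at most $1/16$.

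Wald's bound \cite{Wald} states that a sequential test based on $N$ independent observations, with both error probabilities at most $\alpha<1/2$, satisfies
\[
\E_{P_0}N\cdot\mathrm{KL}(P_0\|P_1)\ge(1-2\alpha)\log\frac{1-\alpha}{\alpha}.
\]
Applying it to the replications opened by the procedure gives $n\gtrsim\epsilon^{-2}$.
\end{proof}

\section{Proofs in Section \ref{sec:procedures}}

\subsection{Proof of Lemma \ref{lem:stop}}\label{app:stop}

\begin{proof}
Write $m=n_L$. Let $\mathcal F_n$ be generated by the unordered collection of the first $n$ vectors and by each later vector. These $\sigma$-fields increase as $n$ decreases, and exchangeability gives $\E[\bar x_\ell(n)\mid\mathcal F_{n+1}]=\bar x_\ell(n+1)$. Thus $S_n$ and $\bar x_L(n)$ are martingales as $n$ runs from $n_0$ down to $m$, and $\tau$ is a stopping time.

Optional stopping gives $\E S_\tau=0$. The increments of $S$ are at most $B/m$ in absolute value. If $\tau=n_0$, then $S_\tau=0$. Otherwise $S_{\tau+1}\ge B/m-\beta$, so $S_\tau\ge-\beta$. This proves (a).

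Consider the martingale $N_n=S_n+\bar x_L(n)-\nu$. It starts at $\bar x_L(n_0)-\nu$. For $n_{\ell+1}\le n<n_\ell$, its increment is $\bar y(n)-\bar y(n+1)$, where $y=x_L-x_\ell$. This increment has variance $\Var(y)\big(1/n-1/(n+1)\big)$. Hence $\E N_m^2\le\sigma^2$. Put
\[
N_*=\max_{m\le n\le n_0}|N_n|,\qquad A=\max_{m\le n\le n_0}|\bar x_L(n)-\nu| .
\]
Since $\Var x_L\le B\nu$, Doob's inequality gives $\E N_*^2\le4\sigma^2$ and $\E A^2\le4B\nu/m$.

We have $T(\beta)-\nu=N_\tau+\bar x_L(m)-\bar x_L(\tau)$. Its absolute value is at most $N_*$ if $\tau=m$, and at most $N_*+2A$ in any case. If $\tau>m$, then $\beta-B/m<-S_\tau\le N_*+A$. Separating the cases $A\le N_*$ and $A>N_*$, we obtain
\begin{equation}\label{eq:stoperr}
|T(\beta)-\nu|\le3N_*+2A\,\one\{2A>\beta-B/m\}.
\end{equation}
For $\beta=3B$, the indicator vanishes because $A\le B$. This proves (b).

For (c), add the two lower bounds from (a) to get $\widehat\nu\ge0$. Conditioning on the other sample shows that each of the two terms has mean $\nu$. Let $\bar A=\max\{A,A'\}$. Since $\bar x_L'(m)\ge\nu-A'$, inequality \eqref{eq:stoperr} and symmetry give
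\[
\Var\widehat\nu\le72\sigma^2+8\,\E\big[\bar A^2\one\{3\bar A>\nu-B/m\}\big].
\]
If $\nu\le2B/m$, the last expectation is at most $2\E A^2\le16B^2/m^2$. If $\nu>2B/m$, the indicator forces $\bar A>\nu/6$, so the expectation is at most $72\,\E A^4/\nu^2$. In that case Doob's inequality gives
\[
\E A^4\lesssim\E(\bar x_L(m)-\nu)^4\le\frac{3B^2\nu^2}{m^2}+\frac{B^3\nu}{m^3}\lesssim\frac{B^2\nu^2}{m^2}.
\]
This proves (c).
\end{proof}

\subsection{Proof of Lemma \ref{lem:layers}}\label{app:layers}

\begin{proof}
The implicit constants in this proof do not depend on $\delta$ or $s$. Note that $g_j\le4X_j$, that $\sum_j\rho_j\lesssim\delta$, and that $h_i^4/\rho_i^4=\rho_ist_i$ for $i<L$.

Suppose that $j$ is a record and that $X_i>t_i$ for some $i<j$. Then $(1+\rho_j)R_j>(1+\rho_i)R_i$. Hence $R_j>R_i$, and \eqref{eq:path} gives $(\rho_i-\rho_j)R_j\le2h_iK$. Since $\rho_i-\rho_j\ge(1-2^{-1/5})\rho_i$,
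\begin{equation}\label{eq:record}
X_j>t_i\qquad\text{and}\qquad X_j^2\lesssim\rho_ist_iK^4 .
\end{equation}

(a) If there is no record, then $\sum_jg_j=X_L=0$. Otherwise let $j$ be the first record. If $R_L\ge(1-\rho_j)R_j$, then
\[
g_j\le\Big(\frac{1+\rho_j}{1-\rho_j}\Big)^2X_L\le(1+8\delta)X_L .
\]
If not, then $j<L$ and $\rho_jR_j\le h_jK$. Thus $X_j^2\le\rho_jst_jK^4$, and $X_j>t_j$ gives $g_j\le4\delta sK^4$.

For a later record $j$, apply \eqref{eq:record} with $i$ equal to the preceding record. This gives $g_j\lesssim\rho_isK^4$, and each $i$ is used at most once. Summing,
\[
\sum_jg_j-X_L\lesssim\delta(X_L+sK^4).
\]
Taking expectations proves (a).

(b) For $j=0$, use $\E g_0^2\le16\,\E X_0^2\le64$. Let $j\ge1$ be a record. If $X_{j-1}>t_{j-1}$, then \eqref{eq:record} gives $g_j^2\lesssim st_{j-1}K^4$. If $X_{j-1}\le t_{j-1}$, use $R_j\le\min\{R_{j-1},R_L\}+h_{j-1}K$ to obtain
\[
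X_j^2\le8t_{j-1}X_L+8h_{j-1}^4K^4 .
\]
Therefore $\E g_j^2\lesssim st_{j-1}+t_{j-1}\mu+h_{j-1}^4\lesssim\delta^{-5}h_j^3(1+\mu/s)$.

(c) For a record $j$, the function $x\mapsto F_j(x^2)$ on $[0,\infty)$ varies only on $I_j=(\sqrt{H_{j-1}},\sqrt{H_j})$. Its derivative there is at most $2\sqrt{g_j}$. Let $l_j$ be the length of the part of $I_j$ that lies between $R_\ell$ and $R_L$. The intervals $I_j$ are disjoint, so
\[
\sum_{j:\,g_j>0}\frac{(F_j(X_L)-F_j(X_\ell))^2}{g_j}\le4\sum_jl_j^2\le4(R_L-R_\ell)^2\le4h_\ell^2K^2 .
\]
Taking expectations proves (c).
\end{proof}

\subsection{Proof of Lemma \ref{lem:thin}}\label{app:thin}

\begin{proof}
As long as at least $k+2$ weights lie strictly between $0$ and $1/M$, select $k+2$ of them. Choose a nonzero vector $w$ supported on these indices with $\sum_iw_i=0$ and $\sum_iw_ix_i=0$. Move the weights in direction $w$ or $-w$ until a selected weight reaches $0$ or $1/M$. Choose between the two directions with probabilities that give the move mean zero.

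Each move fixes at least one weight permanently, so the number of moves is bounded. At the end, at most $M$ weights equal $1/M$, and at most $k+1$ others are nonzero. The three identities hold by construction.

Let $\gamma_{t,i}$ be the change of weight $i$ at move $t$. Each move changes at most $k+2$ weights. Orthogonality of martingale differences and the Cauchy--Schwarz inequality give
\[
\E\Big\|\sum_i(a_i'-a_i)f_i\Big\|^2\le(k+2)\sum_i\|f_i\|^2\sum_t\E\gamma_{t,i}^2=(k+2)\sum_i\|f_i\|^2\Var a_i' .
\]
Finally, $\Var a_i'\le\E(a_i')^2\le a_i/M$.
\end{proof}

\end{document}
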